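# Optimization of a fractional differential equation on arbitrary partitions

Claude

*Autonomous unpublished manuscript*

**Abstract** We discretize a linear quadratic problem with box constraints, governed by a Caputo ordinary differential equation with continuous forcing, by the L1 scheme and piecewise constant controls. The partitions are arbitrary, with largest step tending to zero. Let $\tau(t)$ be the length of the step that contains $t$. We prove that the discrete optimal pairs converge to the optimal pair if $\tau(t+\tau(t))/\tau(t)\to1$ in measure. This condition is also necessary if, at almost every time, some component of the optimal control is nonzero and off its bounds. In particular, the method can fail on quasi-uniform partitions. We identify its $\Gamma$-limits. When two different step sizes alternate in a fixed ratio and the bounds do not interfere, the states converge to the optimal state for a smaller regularization parameter, which we compute. Reweighting the control cost restores convergence on all partitions.

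## 1 Introduction

Fractional time derivatives are a standard model for memory. The solutions of the resulting equations are usually singular at the initial time, so they are often computed with variable steps. The L1 scheme suits this purpose: it has a maximum principle on every partition, and sharp error estimates on graded ones [8, 14]. One might expect that it can be used just as freely when the equation is the constraint of an optimization problem. We show that it cannot, and we determine the partitions on which it can.

We work in the setting of Otárola and Salgado [10]. Fix $\gamma\in(0,1)$, $T,\mu>0$, a symmetric positive definite matrix $\mathcal A\in\mathbb R^{n\times n}$, a matrix $\mathcal C\in\mathbb R^{m\times n}$, and data $u_0\in\mathbb R^n$, $u_d\in L^2(0,T;\mathbb R^m)$. We assume throughout that $f\in C([0,T];\mathbb R^n)$. The problem is to minimize

$$J(u,z)=\frac12\int_0^T\left(|\mathcal Cu-u_d|^2+\mu|z|^2\right)dt \tag{1.1}$$

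subject to

$$d_t^\gamma u+\mathcal Au=f+z,\qquad u(0)=u_0,\qquad z(t)\in[a,b]. \tag{1.2}$$

Here $d_t^\gamma$ is the Caputo derivative and $[a,b]=\prod_i[a_i,b_i]$ is a nonempty bounded box. There is a unique optimal pair $(\check u,\check z)$; see [10, Theorem 5].

In [10] the L1 scheme is presented as collocation with continuous piecewise linear functions, and the control is piecewise constant. Convergence on uniform partitions is proved there by $\Gamma$-convergence; see also [1]. The method makes sense on any partition. On which partitions does it converge?

Jin, Li and Zhou [6] obtained rates for the corresponding subdiffusion problem, again with uniform steps. Graded partitions were treated in [15] for the piecewise constant Galerkin method, which differs from the L1 scheme when the steps vary [7]. For linear multistep methods it is known that variable steps make the discrete adjoint inconsistent [12], although it may converge weakly [2]. That is the closest precedent for the mechanism studied here. We know of no earlier description of the limit problem for the L1 scheme, or of the partitions that give the correct limit.

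To state the answer, let $\tau(t)$ be the length of the step that contains $t$, with $\tau(t)=0$ for $t>T$, and set

$$\Delta(t)=\min\left\{1,\left|\frac{\tau(t+\tau(t))}{\tau(t)}-1\right|\right\},\qquad \|\Delta\|_1=\int_0^T\Delta\,dt. \tag{1.3}$$

Consider any sequence of partitions whose largest step tends to zero. The method converges if $\|\Delta\|_1\to0$. The converse holds provided that

$$\text{for a.e. } t \text{ there is an } i \text{ with } a_i<\check z_i(t)<b_i \text{ and } \check z_i(t)\ne0. \tag{1.4}$$

This is Theorem 5. The reason is that the scheme gives the $k$th value of the control a weight $\pi_k$ that can differ from the length $\tau_k$ of its step. The cost uses the weight $\tau_k$, and the optimizer exploits the difference.

Section 1.1 fixes notation. In Section 2 we introduce the weights $\pi_k$ and show that $\sum_k|\pi_k-\tau_k|\to0$ exactly when $\|\Delta\|_1\to0$, which is the main difficulty. We also compute the weights for alternating steps. In Section 3 we identify the $\Gamma$-limits, repair the method, and prove the characterization. We do not address rates of convergence.

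### 1.1 Fractional derivatives and integrals

We use the kernels

$$\omega(x)=\frac{x^{-\gamma}}{\Gamma(1-\gamma)}=\int_0^\infty e^{-\lambda x}\,d\sigma(\lambda),\qquad d\sigma(\lambda)=\frac{\lambda^{\gamma-1}\,d\lambda}{\Gamma(\gamma)\Gamma(1-\gamma)},\qquad \nu=-\omega'.$$

Let $v$ be absolutely continuous, Lipschitz to the left of $t$ near $t$, and extended by $v(0)$ to negative times. Integration by parts gives

$$d_t^\gamma v(t)=\int_0^t\omega(t-s)v'(s)\,ds=\int_0^\infty\big(v(t)-v(t-x)\big)\nu(x)\,dx. \tag{1.5}$$

We write $d^\gamma_{T-t}$ for the right-sided Caputo derivative and $I^\gamma$ for the Riemann–Liouville integral [11]. For bounded $z$, the state $u=\mathfrak Sz$ is the unique continuous solution of $u=u_0+I^\gamma[f+z-\mathcal Au]$. The reduced cost is $\mathcal J(z)=J(\mathfrak Sz,z)$.

Constants hidden in $\lesssim$ depend only on $\gamma$ and $T$.

## 2 The state equation

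### 2.1 Discretization of the state equation

Let $\mathcal T$ be a partition $0=t_0<\dots<t_K=T$, and set $I_k=(t_{k-1},t_k]$, $\tau_k=|I_k|$ and $h=\max_k\tau_k$. Limits are taken along a sequence of partitions with $h\to0$, whose index we omit.

For a sequence $V=\{V^k\}$, let $\hat V$ be its piecewise linear interpolant, let $\bar V=V^k$ on $I_k$, and let $\nabla V^k=V^k-V^{k-1}$. The L1 operator is

$$DV^k=d_t^\gamma\hat V(t_k)=\sum_{j=1}^ka_j^k\,\nabla V^j,\qquad a_j^k=\frac1{\tau_j}\int_{I_j}\omega(t_k-s)\,ds.$$

We apply it to functions through their nodal values. With $f^k$ the mean of $f$ over $I_k$, the discrete state equation is

$$U^0=u_0,\qquad DU^k+\mathcal AU^k=f^k+Z^k,\quad k=1,\dots,K. \tag{2.1}$$

#### 2.1.1 Stability

Consider first the scalar problem

$$V^0=0,\qquad DV^k=Z^k, \tag{2.2}$$

and write its solution as $V^k=\sum_{j\le k}G_j^kZ^j$. The $G_j^k$ are the complementary kernels of [8]. They are nonnegative, because

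$$DV^k=a_k^kV^k-\sum_{j=1}^{k-1}(a_{j+1}^k-a_j^k)V^j,\qquad 0<a_1^k<\dots<a_k^k.$$

**Lemma 1 (stability).** *Let $V$ solve (2.2) with $|Z^k|\le1$. On every partition,*

$$|\hat V(t)-\hat V(s)|\lesssim|t-s|^\gamma, \tag{2.3}$$

$$\left|\int_0^{t_k}\omega(t_k+y-s)\hat V'(s)\,ds\right|\le1\qquad(y\ge0). \tag{2.4}$$

*Moreover,*

$$G_j^k\gtrsim\tau_j(t_k-t_{j-1})^{\gamma-1}\qquad(j\le k). \tag{2.5}$$

*Proof.* We begin with two sign properties. They are known [9], and we recall the argument.

Let $Z$ be the $j$th unit vector. Then $\nabla V^j>0>\nabla V^{j+1}$. For $k\ge j+2$, the ratios $q_l=a_l^k/a_l^{k-1}$ decrease in $l$, since $\omega(t_k-s)/\omega(t_{k-1}-s)$ decreases in $s$. Subtract $q_j$ times equation $k-1$ from equation $k$. By induction,

$$a_k^k\nabla V^k=\sum_{l=j+1}^{k-1}(q_j-q_l)a_l^{k-1}\nabla V^l\le0.$$

If instead $Z\equiv1$, then $\nabla V^1>0$ and, by induction, $a_k^k\nabla V^k=\sum_{l<k}(a_l^{k-1}-a_l^k)\nabla V^l\ge0$. Thus $G_j^k$ is nonincreasing in $k\ge j$, and $\sum_jG_j^k$ is nondecreasing. Consequently,

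$$\sum_{j\le l}|G_j^l-G_j^k|\le\sum_{l<j\le k}G_j^k\qquad(l<k). \tag{2.6}$$

The function $w=(t-t_l)_+^\gamma/\Gamma(1+\gamma)$ lies above its interpolant. By (1.5), $Dw^j\ge1$ for $j>l$, while $Dw^j=0$ for $j\le l$. The right side of (2.6) is therefore at most $w(t_k)$. This gives $|V^k-V^l|\le2w(t_k)$, and (2.3) follows by interpolation.

For $y=0$, (2.4) is the hypothesis. For $y>0$, use the partition $t_0,\dots,t_k,t_k+y$ and put $V^{k+1}=V^k$. The integral in (2.4) is then $DV^{k+1}$, and

$$G_{k+1}^{k+1}DV^{k+1}=\sum_{j\le k}(G_j^k-G_j^{k+1})Z^j.$$

Now apply (2.6).

Finally, let $w=I^\gamma g$, where $g(s)=\mathbf 1_{I_j}(s)(s-t_{j-1})^{1-\gamma}/(\tau_j\Gamma(2-\gamma))$. This function vanishes up to $t_{j-1}$ and rises linearly to $1$ on $I_j$. After $t_j$ it is convex and satisfies $d_t^\gamma w=0$. By (1.5), $Dw^k\le0$ for $k>j$. Hence

$$G_j^ka_j^j\ge w(t_k)\gtrsim\tau_j^{1-\gamma}(t_k-t_{j-1})^{\gamma-1}.$$

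Since $a_j^j=\tau_j^{-\gamma}/\Gamma(2-\gamma)$, this is (2.5). ∎

#### 2.1.2 Consistency for oscillating controls

Define the *weights* $\pi_1,\dots,\pi_K$ by the triangular system

$$\sum_{k\ge j}\pi_ka_j^k=\int_{t_{j-1}}^T\omega(T-s)\,ds,\qquad j=1,\dots,K. \tag{2.7}$$

Multiplying by $\nabla V^j$ and adding, we get

$$\sum_k\pi_kDV^k=\int_0^T\omega(T-s)\bar V(s)\,ds\qquad\text{whenever }V^0=0. \tag{2.8}$$

On uniform partitions $\pi_k=\tau_k$, and (2.8) is the summation behind the stability estimate of [10, Theorem 3]. In general, (2.8) and (2.5) give

$$\pi_j=\sum_{k\ge j}G_j^k\int_{I_k}\omega(T-s)\,ds\gtrsim\tau_j. \tag{2.9}$$

We say that $Z\to z$ *$\pi$-weakly* if the $Z^k$ are uniformly bounded and

$$\sum_k\pi_k\varphi(t_k)Z^k\to\int_0^T\varphi z\,dt\qquad\forall\varphi\in C([0,T]).$$

**Proposition 1 (limit of the states).** *The constant sequence $1$ converges $\pi$-weakly to $1$. If $Z\to z$ $\pi$-weakly and $U$ solves (2.1), then $\hat U\to\mathfrak Sz$ uniformly.*

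*Proof.* For $Z\equiv1$, the proof of Lemma 1 gives $V^k\le t_k^\gamma/\Gamma(1+\gamma)$. By (2.8), $\limsup\sum_k\pi_k\le T$.

If $\varphi$ is smooth and vanishes near $0$, then $v=I^\gamma\varphi$ is smooth, so $Dv^k=\varphi(t_k)+o(1)$ uniformly. Thus (2.8) gives $\sum_k\pi_k\varphi(t_k)\to\int_0^T\varphi$. The bound on the total mass excludes an atom at $0$, and the first assertion follows.

Next let $V$ solve (2.2), with $Z\to z$ $\pi$-weakly. We claim that $\hat V\to I^\gamma z$ uniformly. By (2.3), it suffices to identify the uniform limit $v$ of a subsequence. For smooth $\varphi$, (1.5) gives

$$\varphi(t_k)DV^k-D(\varphi V)^k=\int_0^{t_k}\left[\widehat{\varphi V}(s)-\varphi(t_k)\hat V(s)\right]\nu(t_k-s)\,ds.$$

The bracket is the interpolant of $(\varphi-\varphi(t_k))V$. It is $O(t_k-s)$, and its difference from $(\varphi(s)-\varphi(t_k))v(s)$ tends to zero uniformly. The integral is therefore $c(t_k)+o(1)$, uniformly in $k$, with the continuous function

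$$c(t)=\int_0^t(\varphi(s)-\varphi(t))v(s)\nu(t-s)\,ds.$$

Multiply by $\pi_k$ and add. By (2.8), the first assertion and Fubini's theorem,

$$\int_0^T\varphi z=\int_0^Tv(s)\left[\varphi(s)\omega(T-s)+\int_s^T(\varphi(s)-\varphi(t))\nu(t-s)\,dt\right]ds.$$

Given $\psi\in C_c^\infty(0,T)$, take $\varphi(t)=\Gamma(\gamma)^{-1}\int_0^\infty x^{\gamma-1}\psi(t+x)\,dx$. The last bracket is then $d_{T-t}^\gamma\varphi=\psi$, and the left side is $\int_0^T\psi\,I^\gamma z$. This proves the claim.

Finally, write (2.1) in an eigenbasis of $\mathcal A$. If the modulus of a component $U_i$ is largest at an index $k\ge1$, then $U_i^kDU_i^k\ge0$ by (1.5). Since the eigenvalues are positive, $U$ is uniformly bounded, and so is $DU$. By (2.3), the functions $\hat U$ are equicontinuous. If $u$ is a subsequential limit, then $DU\to f+z-\mathcal Au$ $\pi$-weakly. The claim gives $u=u_0+I^\gamma[f+z-\mathcal Au]$. ∎

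In particular, for a fixed continuous control the scheme converges on every sequence of partitions.

### 2.2 The weights and the time steps

To compare $\pi_k$ with $\tau_k$, define

$$E(y)=1-\frac{y}{e^y-1},\qquad M(x,\eta)=\int_0^\infty e^{-\lambda x}E(\lambda\eta)\,d\sigma(\lambda).$$

We have $E(0)=0$ and $E'(0)=\frac12$. The function $E'$ is smooth and positive on $[0,\infty)$ and decays exponentially. Hence $0\le M\le\omega$, and

$$M\lesssim\eta x^{-1-\gamma},\qquad|\partial_xM|\lesssim\eta x^{-2-\gamma},\qquad0<\partial_\eta M\lesssim x^{-1-\gamma}. \tag{2.10}$$

Integrating only over $\lambda<1/\ell$, we also obtain

$$\partial_\eta M(x,\eta)\gtrsim\ell^{-1-\gamma}\qquad\text{for }x,\eta\le2\ell. \tag{2.11}$$

The next identity expresses $\pi-\tau$ through a nonlocal operator that acts on the function $\tau(\cdot)$ and has a maximum principle.

**Lemma 2 (representation).** *For every sequence $V$,*

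$$\sum_k(\pi_k-\tau_k)DV^k=\int_0^T\hat V'r\,ds,\qquad r(s)=\int_s^T\big[M(t-s,\tau(t))-M(t-s,\tau(s))\big]dt. \tag{2.12}$$

*Proof.* For $j<k$, direct integration gives

$$\big(E(\lambda\tau_k)-E(\lambda\tau_j)\big)\int_{I_j}\!\int_{I_k}e^{-\lambda(t-s)}\,dt\,ds=\tau_j\int_{I_k}e^{-\lambda(t-t_{j-1})}dt-\tau_k\int_{I_j}e^{-\lambda(t_k-s)}ds.$$

For $k=j$, both sides vanish. Integrate against $\sigma$ and add over $k\ge j$. By (2.7),

$$\frac1{\tau_j}\int_{I_j}r\,ds=\int_{t_{j-1}}^T\omega(t-t_{j-1})\,dt-\sum_{k\ge j}\tau_ka_j^k=\sum_{k\ge j}(\pi_k-\tau_k)a_j^k.$$

Multiply by $\nabla V^j$ and add over $j$. ∎

#### 2.2.1 An upper bound

**Theorem 1 (upper bound).** *On every partition,*

$$\sum_k|\pi_k-\tau_k|\lesssim\min\Big\{\sum_{k<K}|\tau_{k+1}-\tau_k|,\ \ h+\|\Delta\|_1^\gamma\Big\}.$$

*Proof.* Let $V$ solve (2.2) with $Z^k=\operatorname{sign}(\pi_k-\tau_k)$, and set

$$w_k(\lambda)=\int_0^{t_k}e^{-\lambda(t_k-s)}\hat V'(s)\,ds=\lambda\int_0^\infty e^{-\lambda x}\big(\hat V(t_k)-\hat V(t_k-x)\big)dx.$$

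By (2.3),

$$|w_k|\lesssim\lambda^{-\gamma},\qquad|w_l-w_k|\lesssim|t_l-t_k|^\gamma. \tag{2.13}$$

For $1\le k<K$, let $\varepsilon_k(\eta)=\mathbf 1_{\{\tau_{k+1}>\eta\}}-\mathbf 1_{\{\tau_k>\eta\}}$. For $s<t\le T$,

$$E(\lambda\tau(t))-E(\lambda\tau(s))=\int_0^h\lambda E'(\lambda\eta)\sum_{k:\,s\le t_k<t}\varepsilon_k(\eta)\,d\eta.$$

Inserting this into (2.12) yields

$$\sum_k|\pi_k-\tau_k|=\int_0^h\sum_{k<K}\varepsilon_k(\eta)g_k(\eta)\,d\eta,\qquad g_k(\eta)=\int_0^\infty E'(\lambda\eta)\big(1-e^{-\lambda(T-t_k)}\big)w_k\,d\sigma. \tag{2.14}$$

We claim that

$$|g_k(\eta)|\lesssim1,\qquad|g_l(\eta)-g_k(\eta)|\lesssim\big(|t_l-t_k|/\eta\big)^\gamma. \tag{2.15}$$

For the first bound, write $E'(y)=\frac12e^{-y}+O(\min\{y,1/y\})$. The exponential contributes at most $1$, by (2.4) with $y=\eta$ and $y=\eta+T-t_k$. By (2.13), the remainder contributes at most a multiple of

$$\int_0^\infty\min\{\lambda\eta,(\lambda\eta)^{-1}\}\,\frac{d\lambda}\lambda=2.$$

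The second bound follows from (2.13), together with

$$|e^{-\lambda(T-t_l)}-e^{-\lambda(T-t_k)}|\le(\lambda|t_l-t_k|)^\gamma,\qquad\int_0^\infty E'(\lambda\eta)\,d\sigma\lesssim\eta^{-\gamma}.$$

Since $\int_0^h|\varepsilon_k|\,d\eta=|\tau_{k+1}-\tau_k|$, the first estimate of the theorem follows from (2.14) and (2.15).

For the second estimate, let $d_k(\eta)\in[0,\infty]$ be the length of the longest interval $(t_k,t_k+d)$ on which $\tau\le\eta$. For fixed $\eta$, the nonzero $\varepsilon_k(\eta)$ alternate in sign. Pair each $-1$ with the following $+1$, if there is one. At most one $+1$ is unpaired, and an unpaired $-1$ has $d_k(\eta)=\infty$. Thus (2.15) gives

$$\sum_k|\pi_k-\tau_k|\lesssim h+\sum_k\int_0^{\tau_k}\min\{1,d_k(\eta)/\eta\}^\gamma\,d\eta.$$

Let $\Delta_k$ be the mean of $\Delta$ over $I_k$, and write $\eta=y\tau_k$ with $0<y<1$. Definition (1.3) implies $(1-y)\min\{d_k(\eta),\tau_k\}\le\tau_k\Delta_k$. Therefore

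$$\min\{1,d_k(\eta)/\eta\}\le\frac{\Delta_k}{y(1-y)},$$

and the $k$th integral is $\lesssim\tau_k\Delta_k^\gamma$. Hölder's inequality finishes the proof. ∎

#### 2.2.2 The converse

We first show that, where $\pi$ is close to $\tau$, a nearly maximal step is followed by a long, nearly uniform stretch. Extracting an integral bound from a nonlocal equation at a point of contact is a familiar device in regularity theory; see [13]. Let

$$\varrho=\sum_k|\pi_k-\tau_k|\,\delta_{t_k}.$$

**Lemma 3 (nearly maximal steps).** *Let $0<\delta\le\frac12$ and $R\ge\delta^{-2}$. Fix $k$, put $\eta=\tau_k$ and $L=R\eta$, and assume:*

1. *$\tau_j\le\eta+|t_{j-1}-t_{k-1}|/R$ for all $j$;*
2. *$t_k+3L\le T$;*
3. *$\varrho([t_k,t_k+x])\le R^{-2}x$ for all $x\ge L$.*

*Then the interval $Y=(t_k,t_k+\delta L)$ satisfies $\int_Y\Delta\,dt\lesssim\delta^\gamma|Y|$.*

*Proof.* The first assumption gives

$$\tau(t)\le\eta+(t-t_{k-1})/R\qquad(t>t_{k-1}). \tag{2.16}$$

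In particular, $\tau\le5\eta$ on $(t_{k-1},t_k+3L]$ and $\tau\le2\eta$ on $Y$.

Let $t_l$ be the first node with $t_l\ge t_k+L$, and set $W=(t_k,t_l]$. Then $L\le|W|\le2L$. Let $\hat V$ rise linearly from $0$ to $1$ on $I_k$, fall linearly to $0$ on $W$, and vanish elsewhere.

By (1.5), $DV^j=0$ for $j<k$ and $|DV^j|\lesssim\eta^{-\gamma}$ for all $j$. If $t_j\ge t_k+3L$, then also $|DV^j|\lesssim L(t_j-t_k)^{-1-\gamma}$. Use (2.12) and sum the third assumption over dyadic distances from $t_k$. This gives

$$\left|\frac1\eta\int_{I_k}r-\frac1{|W|}\int_Wr\right|\lesssim R^{-2}L\eta^{-\gamma}\le\eta L^{-\gamma}. \tag{2.17}$$

On $I_k\cup W$, write $r=r_1+r_2+r_3$, where

$$r_1(s)=\int_0^L\big[M(x,\tau(s+x))-M(x,\tau(s))\big]dx,\qquad r_2(s)=\int_{t_k+3L}^TM(t-s,\tau(t))\,dt.$$

The remainder $r_3$ involves only values $M(x,\eta')$ with $x\ge L$ and $\eta'\le5\eta$. By (2.10), $|r_3|\lesssim\eta L^{-\gamma}$. By (2.10) and (2.16), the oscillation of $r_2$ on $I_k\cup W$ is at most a multiple of

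$$L\int_L^\infty(\eta+x/R)\,x^{-2-\gamma}\,dx\lesssim\eta L^{-\gamma}.$$

In $\int_Wr_1$, for each fixed $x$ the two terms cancel except on two intervals of length $x$. Hence

$$\frac1{|W|}\left|\int_Wr_1\right|\lesssim\frac\eta L\int_0^Lx^{-\gamma}dx\lesssim\eta L^{-\gamma}.$$

It now follows from (2.17) that $|\eta^{-1}\int_{I_k}r_1|\lesssim\eta L^{-\gamma}$.

For $s\in I_k$, the integrand of $r_1(s)$ vanishes unless $x>t_k-s$. By (2.16), its positive part is $\lesssim R^{-1}(x+\eta)x^{-1-\gamma}$. Integrated in $x$ and averaged in $s$, this contributes $\lesssim R^{-1}L^{1-\gamma}=\eta L^{-\gamma}$. We conclude that

$$\frac1\eta\int_{I_k}\int_0^L\big|M(x,\tau(s+x))-M(x,\eta)\big|\,dx\,ds\lesssim\eta L^{-\gamma}.$$

Restrict the integral to $s+x\in Y$, where $x\le2\delta L\le L$, and apply (2.11) with $\ell=\delta L$. The result is

$$\int_Y|\tau(t)/\eta-1|\,dt\lesssim\delta^\gamma|Y|. \tag{2.18}$$

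Discard the points of $Y$ at which $\tau<\eta/2$, and those within $2\eta$ of its right endpoint. Their measure is $\lesssim\delta^\gamma|Y|$, by (2.18) and because $\eta\le\delta|Y|$. At the remaining points $t+\tau(t)\in Y$, and

$$\Delta(t)\le2|\tau(t)/\eta-1|+2|\tau(t+\tau(t))/\eta-1|.$$

On this set, $t\mapsto t+\tau(t)$ is a piecewise translation. It is at most five-to-one, since the steps involved have lengths in $[\eta/2,2\eta]$. The lemma now follows from (2.18). ∎

**Theorem 2 (characterization of the weights).** *Along any sequence of partitions with $h\to0$,*

$$\sum_k|\pi_k-\tau_k|\to0\quad\Longleftrightarrow\quad\|\Delta\|_1\to0.$$

*Proof.* Theorem 1 gives one implication. For the other, we show that the intervals of Lemma 3, taken at several values of $R$, cover most of $(0,T)$.

Fix $\delta\in(0,\frac12]$. Put $N=\lceil\delta^{-2}\rceil$ and $R_i=\delta^{-3(N+1-i)}$ for $0\le i\le N$. Call $Y$ an *interval of level $i$* if it arises from Lemma 3 with $R=R_i$. Let $\Omega_i$ be the union of all intervals of level at most $i$. A finite family of intervals has a subfamily with the same union and overlap at most two. Hence

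$$\int_{\Omega_i}\Delta\,dt\lesssim\delta^\gamma. \tag{2.19}$$

Let $B$ be the set of $t\in(0,T)$ for which

$$T-t\le5R_0h\qquad\text{or}\qquad\sup_{x>0}\frac{\varrho([t-x,t+x])}x>\frac1{3R_0^2}.$$

The mass of $\varrho$ tends to zero. By the weak type inequality for the Hardy–Littlewood maximal function, $|B|\to0$.

Given $t\notin B$ and a level $i$, choose $k$ to maximize $\tau_k-|t-t_{k-1}|/R_i$. The triangle inequality gives the first assumption of Lemma 3. The step containing $t$ shows that the maximum is positive, so $|t-t_{k-1}|<L=R_i\tau_k$. The other two assumptions then follow from $t\notin B$. We obtain an interval of level $i$ with

$$Y_i(t)\subset[t-2L,t+2L],\qquad|Y_i(t)|=\delta L. \tag{2.20}$$

The sets $\Omega_i$ increase, so there is an $i<N$ with $|\Omega_{i+1}\setminus\Omega_i|\le\delta^2T$. Put

$$F=(0,T)\setminus(B\cup\Omega_i),\qquad X=\bigcup_{t\in F}Y_{i+1}(t)\subset\Omega_{i+1}.$$

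By (2.20) and the weak type inequality applied to $\mathbf 1_X$, we have $|F|\lesssim|X|/\delta$.

It remains to estimate $|X\cap\Omega_i|$. Suppose that $x\in Y_{i+1}(t)\cap Y'$, where $t\in F$ and $Y'$ has level at most $i$. Denote the parameters of $Y_{i+1}(t)$ by $k,\eta,R,L$, and those of $Y'$ by primes. Then $R\le\delta^3R'$. Both intervals contain $x$, so $|t_{k-1}-t_{k'-1}|\le\max\{L,L'\}$. The first assumption of Lemma 3, for $Y'$, yields

$$\eta\le\eta'+\max\{\delta^3\eta,\eta'\},$$

and so $\eta\le2\eta'$. Consequently,

$$|x-t|\le2R\eta\le4\delta^2|Y'|.$$

Let $O$ be the component of $\Omega_i$ that contains $Y'$. Since $t\notin\Omega_i$, the point $x$ is within $4\delta^2|O|$ of an endpoint of $O$. Thus $|X\cap\Omega_i|\le8\delta^2T$.

We have shown that $|X|\le9\delta^2T$, and hence $|F|\lesssim\delta$. With (2.19), this gives $\limsup\|\Delta\|_1\lesssim\delta^\gamma$. Let $\delta\downarrow0$. ∎

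*Remark 1 (common partitions).* If the steps are monotone, as in the usual graded partitions, then $\sum_k|\tau_{k+1}-\tau_k|\le h$. By Theorem 1, the conditions of Theorem 2 hold. In the other direction, (1.3) gives

$$\|\Delta\|_1\ge\sum_{k<K}\min\{\tau_k,\tau_{k+1}\}\,\min\{1,|\tau_{k+1}/\tau_k-1|\}. \tag{2.21}$$

Suppose that $\tau_{k+1}\ge c\tau_k$ with a fixed $c>0$. Then

$$\sum_k|\tau_{k+1}-\tau_k|\le h+2\sum_k(\tau_k-\tau_{k+1})_+\le h+\frac2c\|\Delta\|_1.$$

For such partitions, the conditions of Theorem 2 are therefore equivalent to $\sum_k|\tau_{k+1}-\tau_k|\to0$.

### 2.3 An illustration: alternating steps

Fix $\theta\in(0,1)$. For even $K$, put $\ell=2T/K$ and

$$\tau_k=\theta\ell\quad(k\text{ odd}),\qquad\tau_k=(1-\theta)\ell\quad(k\text{ even}). \tag{2.22}$$

Let $\zeta(s,x)$ be the Hurwitz zeta function. Recall that $\zeta(s,x)-\zeta(s,x+1)=x^{-s}$ and $\partial_x\zeta(s,x)=-s\zeta(s+1,x)$. Define

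$$\phi(x)=\zeta(\gamma-1,x)-\zeta(\gamma-1,1),\qquad p=\frac{\phi(1-\theta)}{\phi(\theta)+\phi(1-\theta)}. \tag{2.23}$$

The function $\phi$ is strictly concave and $\phi(0+)=\phi(1)=0$. Thus $0<p<1$.

**Proposition 2 (alternating weights).** *For the partitions (2.22), let $\tilde\pi_k=p\ell$ for odd $k$ and $\tilde\pi_k=(1-p)\ell$ for even $k$. Then $\sum_k|\pi_k-\tilde\pi_k|\to0$. If $\theta\ne\frac12$, then $p\ne\theta$.*

*Proof.* With $x=(T-t_j)/\ell$, the recurrence for $\zeta$ gives

$$\sum_{k>j}\tilde\pi_k(t_k-t_j)^{1-\gamma}=\ell^{2-\gamma}\big[c_j-p\,\phi(x+\theta)-(1-p)\phi(x+1)\big].$$

Here $c_j=p\,\phi(\theta)$ for even $j$, and $c_j=(1-p)\phi(1-\theta)$ for odd $j$. These two values agree by (2.23). Taking differences in $j$, we see that $\sum_{k\ge j}\tilde\pi_ka_j^k$ is the mean over $I_j$ of

$$q(s)=-\frac{\ell^{1-\gamma}}{\Gamma(1-\gamma)}\left[p\,\zeta\Big(\gamma,\frac{T-s}\ell+\theta\Big)+(1-p)\,\zeta\Big(\gamma,\frac{T-s}\ell+1\Big)\right].$$

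We have $q(T)\to0$. Moreover,

$$-q'(s)=\ell\sum_{i\ge0}\big[p\,\nu(T-s+(i+\theta)\ell)+(1-p)\,\nu(T-s+(i+1)\ell)\big].$$

These Riemann sums converge to $\omega(T-s)$ and are bounded by $\theta^{-1}\omega(T-s)$. They therefore converge in $L^1(0,T)$.

If $V$ solves (2.2) with $|Z^k|\le1$, then

$$\sum_k\tilde\pi_kZ^k=\int_0^T\hat V'q=V^Kq(T)-\int_0^T\hat Vq'.$$

By (2.3) and (2.8), this differs from $\sum_k\pi_kZ^k$ by $o(1)$, uniformly in $Z$. This proves the first assertion.

If $p=\theta$, then Theorem 2 gives $\|\Delta\|_1\to0$. By (2.21), this forces $\theta=\frac12$. ∎

## 3 The optimization problem

### 3.1 Discretization

A discrete control is *admissible* if $Z^k\in[a,b]$ for all $k$. The method of [10] minimizes

$$\mathcal J_{\mathcal T}(Z)=\frac12\int_0^T|\mathcal C\bar U-\bar u_d|^2\,dt+\frac\mu2\sum_k\tau_k|Z^k|^2 \tag{3.1}$$

over admissible controls. Here $U$ solves (2.1), and $\bar u_d$ is the piecewise constant $L^2$ projection of $u_d$. By strict convexity, there is a unique optimal pair $(\check U,\check Z)$.

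We also consider the reweighted functional

$$\mathcal J^\pi_{\mathcal T}(Z)=\frac12\int_0^T|\mathcal C\bar U-\bar u_d|^2\,dt+\frac\mu2\sum_k\pi_k|Z^k|^2. \tag{3.2}$$

It is strictly convex by (2.9), and setting it up requires only the scalar triangular solve (2.7). Matching the quadrature in the cost to the time stepping is a familiar principle for Runge–Kutta methods; compare [5].

### 3.2 The limit problem

We record the oscillations of $\pi_k/\tau_k$ by a compactified Young measure, in the spirit of [4]. On $Q=[0,T]\times[0,1]$, set

$$\mathfrak m_{\mathcal T}=\sum_k(\pi_k+\tau_k)\,\delta_{(t_k,\vartheta_k)},\qquad\vartheta_k=\frac{\pi_k}{\pi_k+\tau_k}.$$

By Proposition 1, every sequence of partitions has a subsequence along which $\mathfrak m_{\mathcal T}\rightharpoonup\mathfrak m$. The time marginals of $\vartheta\,\mathfrak m$ and $(1-\vartheta)\mathfrak m$ are both Lebesgue measure. Hence

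$$d\mathfrak m=2\,d\mathfrak p_t(\vartheta)\,dt,$$

where the $\mathfrak p_t$ are probability measures with mean $\frac12$.

A *relaxed control* is an $\mathfrak m$-measurable function $\xi:Q\to[a,b]$. To it we associate

$$z_\xi(t)=2\int\vartheta\,\xi(t,\vartheta)\,d\mathfrak p_t\in[a,b]$$

and the cost

$$\mathcal J_\infty(\xi)=\frac12\int_0^T|\mathcal C\mathfrak Sz_\xi-u_d|^2\,dt+\frac\mu2\int_Q(1-\vartheta)|\xi|^2\,d\mathfrak m. \tag{3.3}$$

We regard $Z$ as a function on the support of $\mathfrak m_{\mathcal T}$, and write $Z\rightsquigarrow\xi$ if $Z\,\mathfrak m_{\mathcal T}\rightharpoonup\xi\,\mathfrak m$.

**Theorem 3 ($\Gamma$-limit).** *Suppose that $h\to0$ and $\mathfrak m_{\mathcal T}\rightharpoonup\mathfrak m$. If admissible controls satisfy $Z\rightsquigarrow\xi$, then*

$$\hat U\to\mathfrak Sz_\xi\ \text{ uniformly},\qquad\bar Z\rightharpoonup2\int(1-\vartheta)\xi\,d\mathfrak p_t\ \text{ in }L^2. \tag{3.4}$$

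*The functionals $\mathcal J_{\mathcal T}$ $\Gamma$-converge to $\mathcal J_\infty$ with respect to $\rightsquigarrow$, and $\min\mathcal J_{\mathcal T}\to\min\mathcal J_\infty$. Every admissible sequence with $\mathcal J_{\mathcal T}(Z)-\min\mathcal J_{\mathcal T}\to0$ has a subsequence that converges to a minimizer of $\mathcal J_\infty$.*

*Proof.* Testing with $\vartheta\varphi(t)$ shows that $Z\to z_\xi$ $\pi$-weakly, so Proposition 1 gives the first limit in (3.4). Testing with $(1-\vartheta)\varphi(t)$ gives the second. In particular, the tracking terms converge. We now check three properties.

1. *Lower bound.* For $\psi\in C(Q;\mathbb R^n)$,
$$\sum_k\tau_k|Z^k|^2\ge\int_Q(1-\vartheta)(2\psi\cdot Z-|\psi|^2)\,d\mathfrak m_{\mathcal T}\to\int_Q(1-\vartheta)(2\psi\cdot\xi-|\psi|^2)\,d\mathfrak m.$$
Letting $\psi\to\xi$ in $L^2(\mathfrak m)$ gives $\liminf\mathcal J_{\mathcal T}(Z)\ge\mathcal J_\infty(\xi)$.

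2. *Recovery sequence.* If $\xi$ is continuous, take $Z^k=\xi(t_k,\vartheta_k)$. Continuous relaxed controls are dense among all relaxed controls in $L^2(\mathfrak m)$, and $\mathcal J_\infty$ is continuous in that norm. A diagonal argument covers the general case.

3. *Compactness.* Componentwise, $a\,\mathfrak m_{\mathcal T}\le Z\,\mathfrak m_{\mathcal T}\le b\,\mathfrak m_{\mathcal T}$. A subsequence therefore converges weakly, and its limit has a density with respect to $\mathfrak m$ with values in $[a,b]$.

The assertions on minima and minimizers are the standard consequences of these properties [3, Chapter 7]. ∎

### 3.3 Convergence

We treat the reweighted method first.

**Theorem 4 (convergence after reweighting).** *Along every sequence of partitions with $h\to0$, we have $\min\mathcal J_{\mathcal T}^\pi\to\mathcal J(\check z)$. If $Z$ is admissible and $\mathcal J_{\mathcal T}^\pi(Z)-\min\mathcal J_{\mathcal T}^\pi\to0$, then $\hat U\to\check u$ uniformly and $\bar Z\to\check z$ in $L^2$.*

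*Proof.* The asserted limits do not depend on the subsequence, so we may assume that $\mathfrak m_{\mathcal T}\rightharpoonup\mathfrak m$ and $Z\rightsquigarrow\xi$. The proof of Theorem 3 applies with $\vartheta$ in place of $1-\vartheta$ in the cost. The resulting $\Gamma$-limit equals

$$\mathcal J(z_\xi)+\frac\mu2\int_Q\vartheta\,|\xi-z_\xi|^2\,d\mathfrak m.$$

Its minimum is $\mathcal J(\check z)$, and every minimizer has $z_\xi=\check z$. Thus $Z\to\check z$ $\pi$-weakly and $\hat U\to\check u$ uniformly. Convergence of the costs then gives $\sum_k\pi_k|Z^k|^2\to\|\check z\|_{L^2}^2$.

Expanding the square, we find for continuous $\psi$ that

$$\sum_k\pi_k|Z^k-\psi(t_k)|^2\to\|\check z-\psi\|_{L^2}^2.$$

By (2.9), $\limsup\|\bar Z-\psi\|_{L^2}\lesssim\|\check z-\psi\|_{L^2}$. Let $\psi\to\check z$ in $L^2$. ∎

We can now answer the question of the introduction.

**Theorem 5 (characterization of convergence).** *For a sequence of partitions with $h\to0$, consider the following statements:*

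1. *$\tau(t+\tau(t))/\tau(t)\to1$ in measure on $(0,T)$.*
2. *$\sum_k|\pi_k-\tau_k|\to0$.*
3. *The optimal pairs of (3.1), viewed as piecewise constant functions, converge to $(\check u,\check z)$ strongly in $L^2\times L^2$.*
4. *$\min\mathcal J_{\mathcal T}\to\mathcal J(\check z)$.*

*Then $1\Leftrightarrow2\Rightarrow3\Rightarrow4$. If (1.4) holds, all four statements are equivalent. In every case, $\limsup\min\mathcal J_{\mathcal T}\le\mathcal J(\check z)$.*

*Proof.* The equivalence of 1 and 2 is Theorem 2. Under 2, $\mathcal J_{\mathcal T}-\mathcal J_{\mathcal T}^\pi\to0$ uniformly on admissible controls. Theorem 4 then applies to $\check Z$ and gives 3. That 3 implies 4 is immediate from (3.1).

The last assertion follows from Theorem 3 along subsequences, because $\xi(t,\vartheta)=\check z(t)$ has $\mathcal J_\infty(\xi)=\mathcal J(\check z)$.

Now assume (1.4), and suppose that 2 fails. Since

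$$\sum_k|\pi_k-\tau_k|=\int_Q|2\vartheta-1|\,d\mathfrak m_{\mathcal T},$$

there is a subsequential limit $\mathfrak m$ with $\mathfrak p_t\ne\delta_{1/2}$ on a set of positive measure. On that set,

$$s(t):=\int\vartheta^2\,d\mathfrak p_t>\tfrac14.$$

By (1.4), it has a subset $P$ of positive measure on which one fixed component $\check z_i$ is nonzero and stays a fixed distance from $a_i$ and $b_i$. With $e_i$ the $i$th unit vector, define

$$\xi(t,\vartheta)=\check z(t)-\varepsilon\,\mathbf 1_P(t)\,\check z_i(t)\left(1-\frac{\vartheta}{2s(t)}\right)e_i.$$

For small $\varepsilon>0$ this is a relaxed control. Because $\int\vartheta\,(1-\vartheta/(2s))\,d\mathfrak p_t=0$, it satisfies $z_\xi=\check z$. Therefore

$$\mathcal J_\infty(\xi)=\mathcal J(\check z)-2\mu\varepsilon\int_P\check z_i^2\left(1-\frac1{4s}\right)dt+O(\varepsilon^2),$$

which is less than $\mathcal J(\check z)$ for small $\varepsilon$. By Theorem 3, the discrete minima along the subsequence converge to a value below $\mathcal J(\check z)$. Thus 4 fails. ∎

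For alternating steps the limit can be given in closed form.

**Corollary 1 (alternating steps).** *Consider the partitions (2.22) with $\theta\ne\frac12$. With $p$ as in (2.23), let*

$$\kappa=1+\frac{(p-\theta)^2}{\theta(1-\theta)}>1.$$

*Let $z_\kappa$ be the optimal control of (1.1)–(1.2) with $\mu$ replaced by $\mu/\kappa$. Assume that*

$$\frac{p}{\kappa\theta}\,z_\kappa(t)\in[a,b]\quad\text{and}\quad\frac{1-p}{\kappa(1-\theta)}\,z_\kappa(t)\in[a,b]\qquad\text{for a.e. }t. \tag{3.5}$$

*Then the optimal states of (3.1) converge uniformly to $\mathfrak Sz_\kappa$, and the optimal values converge to the optimal value for the parameter $\mu/\kappa$. The optimal controls converge weakly in $L^2$ to $z_\kappa/\kappa$.*

*Proof.* By Proposition 2, $\kappa>1$ and $\mathfrak m_{\mathcal T}$ converges to

$$dt\otimes\left[(p+\theta)\,\delta_{p/(p+\theta)}+(2-p-\theta)\,\delta_{(1-p)/(2-p-\theta)}\right].$$

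The two atoms are distinct because $p\ne\theta$. A relaxed control is thus a pair $(\xi_1,\xi_2)$, with $z_\xi=p\xi_1+(1-p)\xi_2$. Its control cost is $\frac\mu2\int_0^T(\theta|\xi_1|^2+(1-\theta)|\xi_2|^2)\,dt$.

Since $\kappa=p^2/\theta+(1-p)^2/(1-\theta)$, the Cauchy–Schwarz inequality gives

$$\theta|\xi_1|^2+(1-\theta)|\xi_2|^2\ge|z_\xi|^2/\kappa.$$

Equality holds exactly when $\xi_1=pz_\xi/(\kappa\theta)$ and $\xi_2=(1-p)z_\xi/(\kappa(1-\theta))$. Hence the two functions in (3.5) form the unique minimizer of $\mathcal J_\infty$. For this pair, $\theta\xi_1+(1-\theta)\xi_2=z_\kappa/\kappa$. Now apply Theorem 3. ∎

*Remark 2 (size of the effect).* For $\gamma=\frac12$, formula (2.23) gives $\kappa\approx1.02$ when $\theta=\frac13$, and $\kappa\approx1.17$ when $\theta=\frac1{10}$. As $\theta\downarrow0$, we have $\phi(\theta)\sim\theta^{1-\gamma}$, and $\phi(1-\theta)\gtrsim\theta$ by concavity. It follows that $\kappa\gtrsim\theta^{2\gamma-1}$. Since $\kappa$ is continuous in $\theta$ and equals $1$ at $\theta=\frac12$, for $\gamma<\frac12$ every factor $\kappa>1$ is produced by some quasi-uniform family (2.22).

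*Remark 3 (on the assumptions).* Some condition like (1.4) is needed for the converse in Theorem 5. For instance, if $a=b$, the method converges on all partitions.

Both (1.4) and (3.5) can be met. Take $n=m=1$, $\mathcal C=1$ and $a<0<b$, and set

$$z(t)=\varepsilon(T-t),\qquad u_d=\mathfrak Sz+\mu\,(d_{T-t}^\gamma z+\mathcal Az).$$

The adjoint state is $-\mu z$, so the gradient of $\mathcal J$ vanishes at $z$. For small $\varepsilon>0$, therefore, $\check z=z$ and (1.4) holds.

If we use $\mu/\kappa$ instead of $\mu$ in the definition of $u_d$, then $z_\kappa=z$, and (3.5) holds for small $\varepsilon$. The gradient of $\mathcal J$ at $z_\kappa$ is now $\mu(1-1/\kappa)z_\kappa\ne0$, and no bound is active there. Hence $z_\kappa\ne\check z$, and the discrete optimal states converge uniformly to a function different from $\check u$.
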